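# Exact sampling and delay limits for proportional–integral distributed optimization, and the price of asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportional–integral optimization algorithm with delayed sampled-data of Yan, Yu and Xia on fixed, strongly connected, weight-balanced digraphs. Sampling intervals are at most $T$ and delays are at most $\tau$. Each sample takes effect simultaneously for its owner and its receivers. Let $k$ be the coupling gain and $d$ the largest weighted degree. We find explicit functions $\Lambda(T,\tau)$, one for synchronous and one for asynchronous sampling, for which $kd\Lambda=1$ is the exact worst-case threshold over such graphs.

Below the threshold, if the other two gains satisfy explicit smallness conditions, the agents reach consensus and stationarity for all costs with Lipschitz gradients whose sum has a minimizer. They converge to a minimizer if the costs are convex, and do so exponentially if the sum satisfies the Polyak–Łojasiewicz inequality. Above the threshold, there is a directed ring on which every choice of those two gains fails for some strongly convex quadratic costs and some periodic schedule. The two thresholds differ by a factor of at most $1/2+1/\sqrt3$, attained at $\tau=T/4$.

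**Keywords:** Distributed optimization; Sampled-data; Time-delay; Asynchronous sampling; Opial inequality

## 1. Introduction

In distributed optimization, a network of agents minimizes a sum of private cost functions by local communication. The proportional–integral (PI) algorithm of Kia, Cortés and Martínez [2] does this on weight-balanced digraphs while transmitting only one vector per agent. A digital network delivers that vector at discrete instants and with a delay, so one needs to know how much sampling and delay the algorithm tolerates.

Yang, Liu and Wang [3] treated delays through linear matrix inequalities. Yan, Yu and Xia [1] gave explicit sufficient conditions for synchronous and asynchronous delayed sampling. They assume strongly convex local costs and delays shorter than the smallest sampling interval. On a directed ring of $N$ agents with unit weights, their conditions force $k(T+\tau)=O(N^{-2})$.

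Passivity methods give conditions in terms of degrees. Li, Chesi and Hong [4] obtained such conditions without delay, and Su et al. [5] treated an integral-only variant under periodic delay-free sampling. Both works need strong convexity. Nonconvex costs have been studied with event-triggered communication [6] and with continuous communication [7]. Push–pull methods tolerate link-dependent bounded delays for small step sizes, but transmit a second variable [8].

For consensus, Proskurnikov and Mazo [9] proved that $2kd\tau<1$ suffices for integrators with constant delays. Xiao, Shi and Ren [10] gave sufficient conditions for asynchronous delayed sampling. Cantoni, Kao and Fabbro [11] bounded the gain of the sample-and-hold error operator, and bounded its quadratic form from below. Our problem requires sharp upper bounds on that form.

This paper determines the worst-case limits of the algorithm of [1]. For $s\in\mathbb R$, let $\omega(s)=r(T-r)$, where $r=s\bmod T\in[0,T)$. Put

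$$
\Lambda_{\rm s}=T+2\tau,\qquad 
\Lambda_{\rm a}=\tfrac12\Big(\Lambda_{\rm s}+\sqrt{\Lambda_{\rm s}^2+4\omega(\tau)}\Big).\tag{1}
$$

The graph is fixed, strongly connected and weight-balanced, the gradients are Lipschitz, and the total cost has a minimizer. The contributions are as follows.

First, the algorithm converges if $kd\Lambda_{\rm s}<1$ under synchronous sampling, or $kd\Lambda_{\rm a}<1$ under asynchronous sampling, provided that its other two gains are suitably small (Theorems 1 and 2). Convergence to stationarity needs no convexity, and delays may span many sampling intervals. These results contain both theorems of [1] (Proposition 1).

Second, neither threshold can be raised over this class of graphs, whatever the other two gains are (Theorem 3). Asynchronous sampling is therefore strictly more restrictive exactly when $\tau/T$ is not an integer.

Third, on each individual graph and schedule, uniform exponential convergence of plain consensus implies convergence of the algorithm for suitably small gains (Theorem 4).

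As $T\to0$, both thresholds reduce to that of [9]. The main new tool is an extension of Opial's inequality [12] to delayed aperiodic sampling (Lemma 5).

Section 2 describes the model, Section 3 proves the results, Section 4 gives an example, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean or spectral norm. The $L^2$ norm and inner product in time are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set $\Pi=I-\mathbf 1\mathbf 1^{\top}/N$, and also write $L$ and $\Pi$ for their Kronecker products with $I_m$.

## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Consider a strongly connected, weight-balanced digraph with $N\ge2$ nodes, weights $a_{ij}\ge0$ and Laplacian $L$. Then $\Pi L=L\Pi=L$. Let $d=\max_i\sum_j a_{ij}$ and

$$
\lambda=\min_{0\ne x\perp\mathbf 1}\frac{x^\top Lx}{|x|^2},\qquad
\theta=\max_{0\ne x\perp\mathbf 1}\frac{|Lx|^2}{2x^\top Lx}.
$$

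**Lemma 1** (cf. [4,9]). $0<\lambda\le2\theta\le\min\{2d,\ |L|^2/\lambda\}$.

**Proof.** Balance gives $2x^\top Lx=\sum_{i,j}a_{ij}|x_i-x_j|^2$, so $\lambda>0$. The Cauchy–Schwarz inequality gives $|(Lx)_i|^2\le d\sum_ja_{ij}|x_i-x_j|^2$, so $\theta\le d$. The other bounds follow from $x^\top Lx\le|x||Lx|$ and $|Lx|\le|L||x|$. □

Fix $T>0$ and $\tau\ge0$. A *schedule* consists of instants $(t_n)_{n\in\mathbb Z}$ and delays $\tau_n\in[0,\tau]$, with $0<t_{n+1}-t_n\le T$ and $t_n\to\pm\infty$ as $n\to\pm\infty$. The newest sample available at time $t$ was taken at

$$
\sigma(t)=\max\{t_n:\ t_n+\tau_n\le t\}.
$$

The maximal intervals on which $\sigma$ is constant are called *hold intervals*. Define $(\mathcal Ku)(t)=\int_{\sigma(t)}^tu(s)\,ds$, so that $x(t)-x(\sigma(t))=(\mathcal K\dot x)(t)$.

Write $t^-\le t<t^+$ for the consecutive sampling instants around $t$. Then

$$
\sigma(t)\ge(t-\tau)^-,\qquad (t-\tau)^-\le s\iff t<s^++\tau.\tag{2}
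$$

**Lemma 2** (cf. [11,13]). $\|\mathcal Ku\|\le h\|u\|$, where $h=\tau+2T/\pi$.

**Proof.** By (2), $|\mathcal Ku(t)|\le\int_{t-\tau}^t|u|+\int_{(t-\tau)^-}^{t-\tau}|u|$. The first term has norm at most $\tau\|u\|$ by Young's convolution inequality. For the second, apply on each sampling interval Wirtinger's inequality $\int_0^l\varphi^2\le(2l/\pi)^2\int_0^l\dot\varphi^2$, valid when $\varphi(0)=0$. □

### 2.2. Problem statement

The agents have states $x_i\in\mathbb R^m$ and seek to minimize $f=\sum_if_i$. Each agent has a schedule, and $\hat x_i(t)=x_i(\sigma_i(t))$ is its held value. Sampling is *synchronous* if all schedules coincide, and *asynchronous* if they are arbitrary. The algorithm of [1] is

$$
\begin{aligned}
\dot x_i&=-k\sum_ja_{ij}(\hat x_i-\hat x_j)-w_i-\gamma\nabla f_i(x_i),\\
\dot w_i&=\alpha\sum_ja_{ij}(\hat x_i-\hat x_j),
\end{aligned}\tag{3}
$$

with $k,\alpha,\gamma>0$. As in [1], an agent and its receivers use the same held value. We allow any continuous initial function for $x$ on $[-T-\tau,0]$ and any $w(0)$ with $\sum_iw_i(0)=0$.

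**Assumption 1.** Each $\nabla f_i$ is $\rho$-Lipschitz, and the set $X^*$ of minimizers of $f$ is nonempty.

**Assumption 2.** The digraph is fixed, strongly connected and weight-balanced.

The signal $\hat x$ is piecewise constant, so solutions exist for all $t\ge0$ and are unique. We say that (3) *converges* if every solution has the following properties.

- **(a)** The quantities $x_i-x_j$, $\nabla f(x_i)$ and $w_i+\gamma\nabla f_i(x_i)$ tend to zero for all $i,j$.
- **(b)** If every $f_i$ is convex, all $x_i$ tend to a common point of $X^*$.
- **(c)** If $f$ satisfies the Polyak–Łojasiewicz (PL) inequality $|\nabla f|^2\ge2\mu_0(f-\min f)$ with $\mu_0>0$, all $x_i$ tend exponentially to a common point of $X^*$.

Case (c) includes every strongly convex $f$.

## 3. Main results

Put $\beta=\alpha/k$. The gains $\alpha$ and $\gamma$ enter our conditions through the single number

$$
g=\begin{cases}
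\max\{4\beta,\ \gamma\rho,\ 2\gamma(\rho-\mu)\}&\text{if every }f_i\text{ is }\mu\text{-strongly convex},\ 0\le\mu\le\rho,\\[2pt]
4(\beta+\gamma\rho)^2/\beta&\text{in general}.
\end{cases}\tag{4}
$$

Here $\mu=0$ means convex. In either case $g$ can be made arbitrarily small by taking $\beta=\gamma\rho$ small.

Stack the states, and let $\bar x=N^{-1}\sum_ix_i$, $y=\Pi x$ and $F(x)=\operatorname{col}(\nabla f_i(x_i))$. Then (3) reads

$$
\dot x=v-q,\qquad \dot w=-\beta v,\qquad\text{where } v=-kL\hat x,\quad q=w+\gamma F(x).\tag{5}
$$

We have $\Pi v=v$ and $\Pi w=w$. Thus (3) is a consensus protocol perturbed by $q$. We bound the two parts separately, as in small-gain analyses of gradient tracking [14].

For $t\ge T+\tau$, define $\eta(t)\ge0$ by

$$
\eta(t)^2=|y(t)|^2+|q(t)|^2+\operatorname{dist}(\bar x(t),X^*)^2+\int_{t-T-\tau}^t|\dot x|^2.
$$

Norms of trajectories are taken over an interval $[s_0,s_1]$ with $s_0\ge T+\tau$, and $\eta_0=\eta(s_0)$. The letter $C$ denotes constants independent of $s_0$, $s_1$ and the solution.

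### 3.1. Synchronous sampling

**Theorem 1.** *Under Assumptions 1 and 2, algorithm (3) converges for every synchronous schedule if*

$$
gh\le\frac13,\qquad k\theta\,(\Lambda_{\rm s}+3gh^2)+\frac{g}{2k\lambda}<1.\tag{6}
$$

*In particular, suitable $\alpha,\gamma$ exist whenever $k\theta\Lambda_{\rm s}<1$, and hence whenever $kd\Lambda_{\rm s}<1$.*

The proof uses two lemmas. The first holds for synchronous and asynchronous sampling alike.

**Lemma 3.** *Under Assumptions 1 and 2,* $\ \|q-\tfrac g2y\|\le\tfrac34g\|y\|+C\eta_0$.

**Proof.** For a signal $u$, let $\mathcal Wu=u+z_u$, where $\dot z_u=-\beta\Pi(u+z_u)$ and $z_u(s_0)=0$. Since $\frac d{dt}|z_u|^2=-2\beta z_u^\top\mathcal Wu$, we have $\langle\mathcal Wu-u,\mathcal Wu\rangle\le0$. Hence

$$
\|\mathcal Wu-\tfrac12u\|\le\tfrac12\|u\|,\qquad\|\mathcal Wu\|\le\|u\|.\tag{7}
$$

*Convex costs.* Let $x^*\in X^*$, $\tilde x=x-\mathbf 1\otimes x^*$ and $\Psi=F(x)-F(\mathbf 1\otimes x^*)$. The standard inequality for smooth, $\mu$-strongly convex functions gives $(\Psi-\mu\tilde x)^\top(\Psi-\rho\tilde x)\le0$. Since $N\dot{\bar x}=-\gamma\sum_i\Psi_i$,

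$$
\Psi^\top\tilde x=\Psi^\top y-\frac N{2\gamma}\frac d{dt}|\bar x-x^*|^2.
$$

Together with $|\tilde x|\ge|y|$, these relations yield

$$
\Big|\Psi-\frac{\rho+\mu}2y\Big|^2\le\Big(\frac{\rho-\mu}2\Big)^2|y|^2-\frac{N(\rho+\mu)}{2\gamma}\frac d{dt}|\bar x-x^*|^2.\tag{8}
$$

Take $x^*$ nearest to $\bar x(s_0)$. Put $u=\gamma\Psi-\beta y$, $c=\gamma(\rho+\mu)/2-\beta$ and $c'=\gamma(\rho-\mu)/2$. Integrating (8) gives $\|u-cy\|\le c'\|y\|+C\eta_0$.

The signal $z=q-u=w+\beta y+\gamma F(\mathbf 1\otimes x^*)$ satisfies $\Pi z=z$, $|z(s_0)|\le C\eta_0$ and $\dot z=-\beta\Pi(u+z)$. Thus $q=\mathcal Wu+e^{-\beta(t-s_0)}z(s_0)$. By (7) and $c\le g$,

$$
\|q-\tfrac g2y\|\le\Big(\frac{|c|}2+c'+\frac{g-c}2\Big)\|y\|+C\eta_0.
$$

The coefficient equals $g/2+\max\{c',\beta-\gamma\mu\}$, which is at most $3g/4$.

*General costs.* Put $E=F(x)-F(\mathbf 1\otimes\bar x)$, so that $|E|\le\rho|y|$. Put also $p=\mathbf 1\otimes\dot{\bar x}=-(I-\Pi)q=-\gamma(I-\Pi)F(x)$. Then

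$$
\gamma\frac d{dt}f(\bar x)=-|p|^2-\gamma E^\top p\le-\tfrac12|p|^2+\tfrac12\gamma^2\rho^2|y|^2.
$$

Since $f(\bar x(s_0))-\min f\le N\rho\eta_0^2/2$, integration gives $\|p\|\le\gamma\rho\|y\|+C\eta_0$.

Now let $u=\gamma\Pi E-\beta y$ and $z=\Pi q-u=w+\beta y+\gamma\Pi F(\mathbf 1\otimes\bar x)$. Almost everywhere,

$$
\dot z=-\beta\Pi(u+z)+\gamma\Pi\frac d{dt}F(\mathbf 1\otimes\bar x),
$$

and the last term has norm at most $\gamma\rho|p|$. By linearity, (7) and Young's inequality,

$$
\|\Pi q\|\le(\gamma\rho+\beta)\|y\|+\frac{\gamma\rho}\beta\|p\|+C\eta_0.
$$

Adding $\|p\|$ gives $\|q\|\le\frac g4\|y\|+C\eta_0$, which implies the claim. □

**Lemma 4.** *If $u\in L^2(\mathbb R)$ is constant on each hold interval, then $2\langle u,\mathcal Ku\rangle\le\Lambda_{\rm s}\|u\|^2$.*

**Proof.** By (2) and $2u(t)^\top u(s)\le|u(t)|^2+|u(s)|^2$,

$$
2\langle u,\mathcal Ku\rangle\le\int|u(t)|^2\big(t^++\tau-\sigma(t)\big)\,dt.
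$$

It suffices to bound the mean of the weight on each hold interval by $\Lambda_{\rm s}$.

Consider the hold interval on which $\sigma=t_n$, and put $c=t_n+\tau$. This interval begins no later than $c$ and ends no later than $c+T$. Since $t^+$ is nondecreasing, its mean over this interval is at most its mean over $[c,c+T]$.

Let $t_j$ be the last sampling instant in $(c,c+T]$. Then

$$
\int_c^{c+T}t^+\,dt\le t_j(t_j-c)+(t_j+T)(c+T-t_j)=T(c+T).
$$

The mean weight is therefore at most $c+T+\tau-t_n=\Lambda_{\rm s}$. □

**Proof of Theorem 1.** Let $s_1$ be the end of a hold interval. Write $V=\|v\|$, $Q=\|q\|$, $Y=\|y\|$, $\hat Y=\|\Pi\hat x\|$ and $D^2=k\langle\hat x,L\hat x\rangle$. By the definitions of $\theta$ and $\lambda$,

$$
V^2\le2k\theta D^2,\qquad\hat Y^2\le D^2/(k\lambda).\tag{9}
$$

*Step 1: preliminary bounds.* Extend $v$ and $q$ by zero outside $[s_0,s_1]$, and let $\mathcal K$ act agent by agent. On $[s_0,s_1]$,

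$$
x-\hat x=\mathcal K(v-q)+e^0,\qquad\|e^0\|\le h\eta_0,
$$

where $e^0$ is the contribution of $\dot x$ on $[s_0-T-\tau,s_0]$. Lemmas 2 and 3 give

$$
Y\le\hat Y+h(V+Q)+h\eta_0,\qquad Q\le\tfrac54gY+C\eta_0.\tag{10}
$$

As $\frac54gh<1$, each of $V,Q,Y,\hat Y$ is at most $C(D+\eta_0)$. Below, $R$ denotes terms bounded by $C\eta_0(D+\eta_0)$.

The signal $v$ is constant on every hold interval, except possibly the one containing $s_0$. Its part there has norm at most $C\eta_0$, because $|v(s_0)|\le C\eta_0$. Lemmas 2 and 4 therefore give

$$
\langle v,\mathcal Kv\rangle\le\tfrac12\Lambda_{\rm s}V^2+R.\tag{11}
$$

*Step 2: the energy estimate.* By (5),

$$
-\tfrac12\eta_0^2\le\langle y,\dot y\rangle=-D^2+\langle v,x-\hat x\rangle-\langle q,y\rangle.
$$

Squaring the inequality of Lemma 3, and the first inequality of (10), gives

$$
-\langle q,y\rangle\le\tfrac5{16}gY^2-Q^2/g+R,\qquad
Y^2\le\tfrac85\hat Y^2+\tfrac83h^2(V+Q)^2+R.
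$$

Combining these with (11), we obtain

$$
D^2\le\tfrac12\Lambda_{\rm s}V^2+\tfrac g2\hat Y^2+\Big[hVQ+\tfrac56gh^2(V+Q)^2-Q^2/g\Big]+R.
$$

Write $Q=ghZ$, so that $Q\le Z/3$. The bracket is at most

$$
gh^2\Big[VZ+\tfrac56(V+Z/3)^2-Z^2\Big]=gh^2\Big[\tfrac32V^2-\tfrac1{54}(7Z-6V)^2\Big].
$$

By (9),

$$
D^2\le\Big[k\theta(\Lambda_{\rm s}+3gh^2)+\frac g{2k\lambda}\Big]D^2+C\eta_0(D+\eta_0).
$$

Condition (6) now gives $D\le C\eta_0$. Letting $s_1\to\infty$, we obtain

$$
\int_{s_0}^\infty\big(|y|^2+|q|^2+|v|^2\big)\le C\eta(s_0)^2\qquad(s_0\ge T+\tau).\tag{12}
$$

*Step 3: convergence.* By (5), (12) and the Lipschitz property, $y$, $q$ and their derivatives belong to $L^2$. Thus $y,q\to0$. Also $\gamma\sum_i\nabla f_i(x_i)=\sum_iq_i$, so

$$
|\nabla f(\bar x)|\le C(|q|+|y|).\tag{13}
$$

This proves (a).

For convex costs, (8) gives $\frac d{dt}|\bar x-x^*|^2\le C|y|^2$. Hence $|\bar x-x^*|$ has a finite limit for every $x^*\in X^*$. In particular, $\bar x$ has a cluster point, which lies in $X^*$ by (13). Taking that point as $x^*$ proves (b).

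For a function with Lipschitz gradient, the PL inequality implies $\operatorname{dist}(\cdot,X^*)\le C|\nabla f|$ [15, Theorem 2]. Then (12) and (13) show that $G(t)=\int_t^\infty\eta^2$ satisfies $G\le C\eta^2=-C\dot G$. As in Datko's classical argument, $G$ decays exponentially.

Since $(T+\tau)\int_t^\infty|\dot x|^2\le G(t)$, the Cauchy–Schwarz inequality on unit intervals shows that $\int_t^\infty|\dot x|$ decays exponentially. Thus $x$ converges exponentially, and (a) together with the PL inequality identifies the limit. This proves (c). □

### 3.2. Asynchronous sampling

Under asynchronous sampling, the input of an agent can change inside its own hold intervals, so Lemma 4 no longer applies.

**Theorem 2.** *Under Assumptions 1 and 2, algorithm (3) converges for all asynchronous schedules if*

$$
gh\le\frac13,\qquad k\theta\,(\Lambda_{\rm a}+3gh^2)+\frac{g}{2k\lambda}<1.\tag{14}
$$

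*In particular, suitable $\alpha,\gamma$ exist whenever $k\theta\Lambda_{\rm a}<1$, and hence whenever $kd\Lambda_{\rm a}<1$.*

The following lemma replaces Lemma 4. For $\tau=0$ it is Opial's inequality [12] on each sampling interval. Its proof borrows an idea from spectral graph theory: bound a spectral radius through the row sums of a quadratic polynomial in the operator [16].

**Lemma 5.** *For every schedule and every $u\in L^2(\mathbb R)$,*

$$
2\int|u|\,|\mathcal Ku|\le\Lambda_{\rm a}\|u\|^2.
$$

**Proof.** By (2), the set $\Omega=\{(t,s):(t-\tau)^-\le s<t^++\tau\}$ is symmetric, and

$$
2\int|u|\,|\mathcal Ku|\le\iint_\Omega|u(t)||u(s)|\,ds\,dt.\tag{15}
$$

Define $(\mathcal S\varphi)(t)=\int_{(t-\tau)^-}^{t^++\tau}\varphi$ and $\ell=\mathcal S1>0$. With $A(s)=s^+-s-T/2$ and $B(s)=s-s^--T/2$, we have

$$
\ell(s)-\Lambda_{\rm s}=A(s)+B(s-\tau).
$$

We claim that, for any sampling instants $t_i\le t_j$,

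$$
\int_{t_i}^{t_j+\tau}A\le\tfrac12\omega(\tau),\qquad\int_{t_i-\tau}^{t_j}B\le\tfrac12\omega(\tau).\tag{16}
$$

The function $\omega$ is even and $T$-periodic. It is also subadditive. Indeed, for $r_1,r_2\in[0,T)$, the difference $\omega(r_1)+\omega(r_2)-\omega(r_1+r_2)$ equals $2r_1r_2$ if $r_1+r_2\le T$, and $2(T-r_1)(T-r_2)$ otherwise.

The integral of $A$ over a full sampling interval of length $l$ is $-\omega(l)/2$. In particular, $\int_{t_i}^{t_j}A\le0$.

Split $[t_j,t_j+\tau]$ into full sampling intervals of lengths $l_1,\dots,l_n$ and a remaining piece of length $l_0<T$. On that piece $A(s)\le T/2-(s-s^-)$, so its contribution is at most $\omega(l_0)/2$. Since $l_0=\tau-l_1-\dots-l_n$, evenness and subadditivity give

$$
\omega(l_0)-\omega(l_1)-\dots-\omega(l_n)\le\omega(\tau).
$$

This proves the first inequality in (16). The second follows by reversing time.

Taking $t_i=(t-\tau)^-$ and $t_j=t^+$ in (16) gives $\mathcal S(\ell-\Lambda_{\rm s})\le\omega(\tau)$. By (1), $\Lambda_{\rm a}(\Lambda_{\rm a}-\Lambda_{\rm s})=\omega(\tau)$. Therefore the positive function $\varphi=\ell+\Lambda_{\rm a}-\Lambda_{\rm s}$ satisfies

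$$
\mathcal S\varphi=\mathcal S(\ell-\Lambda_{\rm s})+\Lambda_{\rm a}\ell\le\omega(\tau)+\Lambda_{\rm a}\ell=\Lambda_{\rm a}\varphi.
$$

Finally, apply Schur's test. Inserting

$$
2|u(t)||u(s)|\le|u(t)|^2\frac{\varphi(s)}{\varphi(t)}+|u(s)|^2\frac{\varphi(t)}{\varphi(s)}
$$

into (15) and using the symmetry of $\Omega$ proves the lemma. □

**Proof of Theorem 2.** Lemma 5, applied to each agent, gives $\langle v,\mathcal Kv\rangle\le\frac12\Lambda_{\rm a}V^2$ for every $s_1>s_0$. Synchrony entered the proof of Theorem 1 only through (11). The rest of that proof therefore applies with $\Lambda_{\rm a}$ in place of $\Lambda_{\rm s}$. □

### 3.3. Necessity of the thresholds

We say that (3) *fails for all gains* on a graph if the following holds. For every $\alpha,\gamma,\rho>0$, there exist scalar quadratic costs with curvature in $(0,\rho]$, periodic schedules within the bounds $T,\tau$, and initial data with $w(0)=0$, for which $x$ is unbounded.

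**Theorem 3.** *Fix $k,d,T>0$ and $\tau\ge0$.*

1. *If $kd\Lambda_{\rm s}>1$, there is a directed ring with weights $d$ on which (3) fails for all gains under synchronous sampling.*
2. *If $kd\Lambda_{\rm a}>1$, there is such a ring for asynchronous sampling.*
3. *If $\tau=0$, then (3) fails for all gains under synchronous sampling on every connected undirected graph with $k\theta T>1$.*

The proof uses long waves on a ring, as in the car-following model discussed in [9]. To reach $\Lambda_{\rm a}$, each agent samples just as a message from its predecessor arrives.

**Proof.** *Step 1: reduction to zero costs.* Take $f_i=\mu x^2/2$ and schedules with a common period. At multiples of the period, the state consists of $x$, the zero-sum vector $w$, and finitely many past samples. It evolves by a matrix that depends continuously on $\mu$.

An exponentially growing complex solution for $\mu=0$ shows that this matrix has spectral radius above one. The same then holds for small $\mu>0$, so some real initial state grows exponentially. Any such state is realized by a continuous initial function. The corresponding $x$ is unbounded, since otherwise $w$ would grow at most linearly. Adding $w_i(0)x/\gamma$ to $f_i$ and subtracting $w_i(0)$ from $w_i$ makes $w(0)=0$ without changing $x$.

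It therefore suffices to find a growing solution with zero costs for each $\beta>0$.

*Step 2: sampling without delay.* Sample synchronously with period $T'\le T$ and no delay. Integration over one period shows that a nonzero eigenvalue $\nu$ of $kL$ produces multipliers $\zeta$ satisfying

$$
(\zeta-1)^2+\nu T'(1+\beta T'/2)(\zeta-1)+\nu\beta T'^2=0.\tag{17}
$$

For an undirected graph, the largest eigenvalue of $kL$ is $\nu=2k\theta$. With $T'=T$, the left side of (17) at $\zeta=-1$ equals $4-4k\theta T$. If this is negative, there is a root below $-1$. This proves part 3.

*Step 3: the ring.* Rescale time so that $T=1$, and put $a=kd$. If necessary, decrease $\tau$ slightly to a rational number. The strict inequality in the hypothesis persists by continuity.

Write $\tau=n_0+r$, with $n_0$ an integer and $0\le r<1$. Let $\delta=0$ for part 1 and $\delta=r$ for part 2. In both cases the hypothesis is equivalent to

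$$
\kappa:=a(1+2\tau)+a^2\delta(1-\delta)-1>0.
$$

Take $N$ large with $N\delta\in\mathbb Z$, and put $\epsilon=2\pi/N$. The equations are

$$
\dot x_j=v_j-w_j,\qquad\dot w_j=-\beta v_j,\qquad v_j=a(\hat x_{j-1}-\hat x_j),\qquad j\in\mathbb Z/N\mathbb Z.
$$

We show that one sufficiently large $N$ works for all $\beta$.

*Case $\beta>a\epsilon^2$.* Use (17) with $\nu=a(1-e^{\mathrm i\epsilon})$ and $\zeta=1+T's$. As $T'\to0$, the equation becomes $s^2+\nu s+\nu\beta=0$. It has a root with positive real part exactly when $|\operatorname{Re}\sqrt{\nu^2-4\beta\nu}|>\operatorname{Re}\nu$. Squaring twice turns this into the familiar condition [17]

$$
\beta(\operatorname{Im}\nu)^2>|\nu|^2\operatorname{Re}\nu,\qquad\text{that is,}\qquad\beta>2a\tan^2(\epsilon/2).
$$

For small $\epsilon$ we have $2\tan^2(\epsilon/2)\le\epsilon^2$. Hence $|\zeta|>1$ for sufficiently small $T'$.

*Case $\beta\le a\epsilon^2$.* Let agent $j$ sample at the instants $j\delta+\mathbb Z$, with constant delay $\tau$. We seek a solution

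$$
(x_j,w_j)(t)=e^{st-\mathrm ij\epsilon}\chi(t-j\delta),
$$

where $\chi$ is 1-periodic and $x_0(0)=1$. This is consistent modulo $N$. By symmetry, it suffices to satisfy the equations of agent $0$ on $[0,1)$.

On this interval, $\hat x_0=e^{-(n_0+1)s}$ for $t<r$ and $\hat x_0=e^{-n_0s}$ for $t\ge r$. In the synchronous case, $\hat x_{-1}=e^{\mathrm i\epsilon}\hat x_0$. In the staggered case, $\hat x_{-1}=e^{\mathrm i\epsilon-\tau s}$ throughout.

Put $J=\int_0^1v_0\,dt$ and $J_1=\int_0^1(1-t)v_0\,dt$. The condition $w_0(1)=e^sw_0(0)$ gives $w_0(0)=-\beta J/(e^s-1)$. The remaining condition $x_0(1)=e^s$ becomes

$$
e^s-1=J+\frac{\beta J}{e^s-1}+\beta J_1.\tag{18}
$$

Set $s=\mathrm ia\epsilon+\xi\epsilon^2$ with $|\xi|\le a(1+\kappa)$. Since

$$
\int_0^1\hat x_0\,dt=e^{-\tau s}\big(1+\tfrac12r(1-r)s^2+O(\epsilon^3)\big),
$$

both schedules give

$$
\begin{aligned}
J&=ae^{-\tau s}\big(e^{\mathrm i\epsilon}-1-\tfrac12\delta(1-\delta)s^2\big)+O(\epsilon^3)\\
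&=\mathrm ia\epsilon+a\epsilon^2\big(-\tfrac12+a\tau+\tfrac12a^2\delta(1-\delta)\big)+O(\epsilon^3).
\end{aligned}
$$

Also $e^s-1=\mathrm ia\epsilon+(\xi-a^2/2)\epsilon^2+O(\epsilon^3)$ and $J_1=O(\epsilon)$. After division by $\epsilon^2$, equation (18) reads

$$
\xi=\beta/\epsilon^2+a\kappa/2+O(\epsilon).
$$

The remainder is holomorphic in $\xi$ and uniform in $\beta\le a\epsilon^2$. For large $N$, Rouché's theorem gives a root within $a\kappa/4$ of $\beta/\epsilon^2+a\kappa/2$. Thus $\operatorname{Re}s>0$.

The sum $\sum_jw_j$ is constant and is multiplied by $e^s\ne1$ in each period, so it is zero. We have found the required growing solution. □

If $\tau<T$, the delays in these counterexamples are shorter than the sampling period. The thresholds are therefore also exact within the model of [1].

**Corollary 1 (price of asynchrony).** *Fix $d,\rho,T,\tau$. Consider the gains $k$ such that, on every graph satisfying Assumption 2 with largest degree at most $d$, some $\alpha,\gamma$ make (3) converge for all schedules and all costs satisfying Assumption 1. Their supremum is $1/(d\Lambda_{\rm s})$ for synchronous sampling and $1/(d\Lambda_{\rm a})$ for asynchronous sampling. Moreover,*

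$$
1\le\frac{\Lambda_{\rm a}}{\Lambda_{\rm s}}\le\frac12+\frac1{\sqrt3}.
$$

*The left equality holds exactly when $\tau/T$ is an integer, and the right exactly when $\tau=T/4$.*

**Proof.** The suprema follow from Theorems 1–3. With $r=\tau\bmod T$, we have $\Lambda_{\rm s}\ge T+2r$ and $(T+2r)^2-12r(T-r)=(T-4r)^2$. Hence $0\le4\omega(\tau)/\Lambda_{\rm s}^2\le1/3$, with the stated equality cases. Substitute this in (1). □

### 3.4. Individual graphs and schedules

A particular graph or schedule may tolerate more than the worst case. The next result reduces that question to consensus.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $k$ and the schedules. Suppose there are $M,c_0>0$ such that every solution of $\dot\xi=-kL\hat\xi$, started at any time $s\ge0$ from a bounded initial function with $\Pi\xi=\xi$, satisfies*

$$
|\xi(t)|\le Me^{-c_0(t-s)}\sup_{[s-T-\tau,s]}|\xi|\qquad(t\ge s).
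$$

*Then (3) converges whenever $5gM(1+kh|L|)<4c_0$.*

**Proof.** By (5), $\dot y=-kL\hat y+u$, where

$$
u=kL\operatorname{col}_i\big(\bar x(t)-\bar x(\sigma_i(t))\big)-\Pi q.
$$

We have $\Pi u=u$ and $\sqrt N|\dot{\bar x}|\le|q|$. Lemma 2 therefore gives $\|u\|\le(1+kh|L|)\|q\|+C\eta_0$. By variation of constants,

$$
|y(t)|\le\Phi(t):=C\eta_0e^{-c_0(t-s_0)}+M\int_{s_0}^te^{-c_0(t-s)}|u(s)|\,ds.
$$

Young's inequality gives $\|\Phi\|\le(M/c_0)\|u\|+C\eta_0$, and Lemma 3 gives $\|q\|\le\frac54g\|\Phi\|+C\eta_0$. The condition on $g$ now bounds $\|\Phi\|$, $\|q\|$ and $\|u\|$ by $C\eta_0$.

Since $e^{c_0t}\Phi(t)$ is nondecreasing and $|y|\le C\eta_0$ on $[s_0-T-\tau,s_0]$, we also have $|\hat y|\le C\Phi$. Hence $v=-kL\hat y+u+\Pi q$ has norm at most $C\eta_0$. This proves (12), and Step 3 of the proof of Theorem 1 applies. □

**Remark 1.** Take $f_i=\rho|x|^2/2$ and $\beta=\gamma\rho$, which is compatible with arbitrarily small $g$. Every $\xi$ as in Theorem 4 then gives the solution $(x,w)=(\xi,-\beta\xi)$ of (3). The consensus hypothesis is thus also necessary for uniform exponential convergence with these costs and gains.

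### 3.5. Comparison with the conditions of [1]

**Proposition 1.** *The hypotheses of either Theorem 1 or Theorem 2 of [1] imply (6) and (14). They also imply $k(T+\tau)<\lambda/(3|L|^2)$.*

**Proof.** In [1], the costs are $\mu$-strongly convex and $\tau<T$. Let $H$ represent $L$ on $\mathbf 1^\perp$ in an orthonormal basis. Both sets of conditions in [1] imply, for some $c>0$,

$$
\gamma\rho^2<\mu,\qquad(T+\tau)|k-\alpha|\,|L|<\sqrt c,
$$

$$
\lambda_{\min}\begin{pmatrix}(k-\alpha)(H+H^\top)&I\\ I&2I\end{pmatrix}>\frac12+6ck^2|L|^2.
$$

Put $P=(k-\alpha)\lambda$ and $b=\sqrt c\,k|L|$. Test the matrix on $(3e,-2e)$, where $e$ is a unit eigenvector of $H+H^\top$ with eigenvalue $2\lambda$. This gives $18P-4>13(\frac12+6b^2)$, that is,

$$
P>\tfrac7{12}+\tfrac{13}3b^2.
$$

In particular, $\beta<1$. By the arithmetic–geometric mean inequality,

$$
P>3b,\qquad P>\tfrac12+\tfrac76b,\qquad P^2>\tfrac13+5b^2\ge\tfrac52b.
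$$

Next, $\gamma\rho<1$, $2\gamma(\rho-\mu)\le2\frac\mu\rho(1-\frac\mu\rho)\le\frac12$, and $4\beta\le1/(1-\beta)$. Thus $g\le1/(1-\beta)=k\lambda/P$. By Lemma 1,

$$
k\lambda(T+\tau)\le2k\theta(T+\tau)\le\frac{k|L|^2(T+\tau)}\lambda<\frac bP<\frac13.
$$

This proves the last assertion. It also gives $g(T+\tau)<b/P^2<2/5$.

For $\tau<T$, we have $h\le\frac56(T+\tau)$ and

$$
\Lambda_{\rm a}=\tfrac12\big(T+2\tau+\sqrt{T^2+8T\tau}\big)\le\tfrac32(T+\tau).
$$

Hence $gh<1/3$ and $\Lambda_{\rm a}+3gh^2\le\frac73(T+\tau)$. The left side of the second inequality in (14) is therefore below $(\frac76b+\frac12)/P<1$. Finally, (14) implies (6). □

## 4. Example

The numbers below are evaluations of the formulas above, not simulations.

Take a directed ring with unit weights and $k=1$. Here $\theta=d=1$ and $\lambda=1-\cos(2\pi/N)$. By Proposition 1, the conditions of [1] require $T+\tau=O(N^{-2})$. Theorem 2 allows every pair with $\Lambda_{\rm a}<1$ for every $N$, with $\alpha$ and $\gamma$ of order $N^{-2}$.

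For $N=5$, the conditions of [1] require $T+\tau<0.064$, whatever $\alpha$ and $\gamma$ are. Take instead $T=0.4$, $\tau=0.1$ and $\rho=2$. With $g=0.2$, we get $gh<0.08$, and the left side of the second inequality in (14) is below $0.87$. Thus $\alpha=\gamma=0.05$ works for convex costs, while $\alpha=0.0125$ and $\gamma=0.00625$ work for all costs satisfying Assumption 1.

Finally, let $T=0.64$ and $\tau=0.16$, so that $\Lambda_{\rm s}=0.96$ and $\Lambda_{\rm a}>1.03$. With synchronous sampling, suitable gains exist on every graph satisfying Assumption 2 with $d\le1$. With asynchronous sampling, the algorithm fails for all gains on some directed ring.

## 5. Conclusion

We have determined the worst-case sampling and delay thresholds of the PI algorithm (3) over fixed, strongly connected, weight-balanced digraphs, for synchronous and asynchronous sampling. The thresholds are the same for strongly convex quadratic costs and for smooth nonconvex costs, where the goal is stationarity. Without delay, the condition $k\theta T<1$ is sharp on each connected undirected graph.

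The boundary case $kd\Lambda=1$ is not settled here, and the explicit bounds on $\alpha$ and $\gamma$ are not claimed to be optimal. Delays that differ among the receivers of one sample lie outside the model.
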